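# The Price of Parameter-Free Online Learning for General Classes of Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that does not know the norm $U$ of its competitor suffers regret of order $U\sqrt{T\log(UT)}$ on linear losses, yet it can achieve $\mathcal O(U\sqrt T)$ on the square loss. I determine the price of not knowing $U$ for every class of convex Lipschitz losses on a Hilbert space that is closed under linear contractions. Up to constants, the best guarantee is $U\sqrt T$ plus a sum over the scales below $U$, each term being a standard deviation minus a curvature. One algorithm, told neither $U$ nor the class, attains it for all classes simultaneously. The formula shows that the price vanishes for the logistic loss but not for the hinge loss. Every factor $(\log U)^p$ with $0\le p\le 1/2$ occurs, and so does $\log\log U$.

## 1 Introduction

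Online gradient descent has regret $\mathcal O(U\sqrt T)$ after $T$ rounds against competitors of norm at most $U$, provided that its step size is tuned with $U$. In practice $U$ is unknown, and parameter-free algorithms are designed to do without it.

Orabona's Dimension-Free Exponentiated Gradient [11] showed that this is possible in any Hilbert space, at the price of a logarithmic factor. That paper also pointed out a contrast. On linear losses, regret at most $\epsilon$ against the origin forces regret of order $U\sqrt{T\log(U\sqrt T/\epsilon)}$ elsewhere. On the square loss, Vovk [15] had obtained $\mathcal O(U\sqrt T)$, by a method that did not appear to extend to other losses. This leaves two questions. Which property of the losses sets the price? And must an algorithm be designed for a loss in order to pay the least for it?

In this paper I answer both. I associate with a class of losses a function $\Pi(U)$, its *ladder*, defined by a static optimization over mixtures of losses. I then prove that the optimal guarantee is of order
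$$\epsilon+U\sqrt T+\Pi(U).$$
The upper bound is attained by one algorithm that does not depend on the class. The lower bound applies to all algorithms, including those that know the class, and to all guarantees that grow at least like a positive power of $U$. The two match up to constant factors, a constant rescaling of $U$, and the term $U\sqrt T$ that tuned gradient descent also pays.

The idea behind both bounds is that a cautious learner must earn its way through the scales below $U$, and the adversary can stall it once at each scale. The familiar logarithm is the number of these scales. Curvature makes some of them cheap to cross.

### 1.1 Related works

The first upper and lower bounds for linear losses are in [14, 11]. The optimal rate was obtained in [10], and the optimal leading constant in [16]. Recent work refines the trade-off between competitors [17], adapts to gradient variation [18], and handles unknown gradient bounds [7].

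Besides [15], the closest work is [9], which treats the log, logistic and square losses with algorithms designed for each. The algorithms in [3, 4] adapt to specific kinds of curvature, such as strong convexity and exp-concavity. In [6], the achievability of a bound is expressed through a minimax value and controlled by sequential complexities. To my knowledge, no earlier work gives matching bounds for a general class, or an algorithm that is optimal for all classes.

Several ingredients are borrowed. Epochs that end when a profit target is reached come from [14], and the betting view from [12]. Combining copies of gradient descent with geometric radii appears in [5, 2]. Betting against a baseline appears in [13], a grid of rates in [4], and the replenishing of weights in [8]. Each stage of my lower bound uses the no-bankruptcy argument of [14, 11], a relative of the constrained risk inequality [1]. The new elements are the ladder, the analysis that produces it, and an adversary that chains different distributions across scales.

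## 2 Problem setting and definitions

Let $\mathbb X$ be a real Hilbert space. In round $t=1,\dots,T$ the learner chooses $w_t\in\mathbb X$ and then receives a convex 1-Lipschitz function $\ell_t:\mathbb X\to\mathbb R$ from a nonempty class $\mathcal F$. Its regret is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
The horizon $T$ and an allowance $\epsilon>0$ for $R_T(0)$ are given. By convexity, randomization does not reduce the expected regret, so all algorithms are deterministic. The letter $C$ denotes absolute constants.

I call $\mathcal F$ *closed* if $\ell\circ A\in\mathcal F$ for every $\ell\in\mathcal F$ and every linear $A:\mathbb X\to\mathbb X$ with $\|A\|\le1$. For any set $\Phi$ of convex 1-Lipschitz functions on $\mathbb R$, the losses
$$w\mapsto\phi(\langle w,x\rangle),\qquad \phi\in\Phi,\ \|x\|\le1, \tag{1}$$
form a closed class. So do their multiclass versions, and classes defined by smoothness or nonnegativity.

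I write $\mathrm{GD}(V)$ for projected online gradient descent on the ball of radius $V$, started at $0$ with step size $V/\sqrt T$. After any number of rounds up to $T$, its regret against that ball is at most $V\sqrt T$ [19].

A *segment* is a tuple $(\ell,a,b,g)$ with $\ell\in\mathcal F$, $a,b\in\mathbb X$ and $g\in\partial\ell(a)$. Its *linear gain* $r$ and its *curvature* $\delta\ge0$ are defined by
$$r=\langle g,a-b\rangle,\qquad \ell(a)-\ell(b)=r-\delta .$$
A *design* $\nu$ is a finitely supported nonnegative measure on segments. I write $\nu(\cdot)$ for integrals and $|\nu|$ for the total mass. The design is *fair* if $\nu(r)=0$, and its *value* is
$$\operatorname{val}(\nu)=\sqrt{\nu(r^2)}-\nu(\delta).$$
Think of $|\nu|$ as a number of rounds. The value then measures how much $b$ can gain on $a$ by luck.

For $U>0$, a segment is on *rung $m$* if $\|a\|\le2^{-m}U$ and $\|b\|\le U$. Let $J(U)=\lceil\log_2(1+U\sqrt T/\epsilon)\rceil$. The *ladder* of $\mathcal F$ is
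$$\Pi(U)=\sup\Big\{\sum_{m=1}^{J(U)}\operatorname{val}(\nu_m)\ :\ \nu_m\text{ is a fair design on rung }m,\ \ \sum_m|\nu_m|\le T\Big\}.$$
It is nonnegative and nondecreasing, and I set $\Pi(0)=0$. By Carathéodory's theorem, four segments per rung suffice.

On every rung $|r|\le2U$, so $\operatorname{val}(\nu)\le2U\sqrt{|\nu|}$. Moreover, if $\nu$ is fair and $r-\delta\le\rho$ on its support, with $\rho\ge0$, then
$$\operatorname{val}(\nu)\le U+2\sqrt{U\rho|\nu|}. \tag{2}$$
Indeed $\nu(r^2)\le2U\nu(|r|)=4U\nu(r^+)\le4U(\rho|\nu|+\nu(\delta))$, and $2\sqrt{Ux}-x\le U$ for $x\ge0$.

## 3 The Ladder algorithm

In epoch $j$, the algorithm follows an *incumbent* copy of gradient descent with radius $V_j$. It also bets small amounts on *challengers* with larger radii. The bets are financed by accounts $W_{k,i}$, one for each challenger $k$ and betting rate $i$. When the accounts have earned enough, the radius doubles.

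**Algorithm 1** Ladder.

- **Parameters:** $T$, $\epsilon>0$, and an integer $1\le K\le2\sqrt T$.
- **Notation:** $\sigma_k=2^{k-1}\epsilon$, $\ V_k=\sigma_k/\sqrt T$, $\ \lambda_m=2^{m/2}$, $\ \beta_{k,i}=2^i/(16\sigma_k)$.
- **Initialize:** all $W_{k,i}=0$. For $k=1,\dots,K$ start $\mathrm{GD}(V_k)$, with iterates $b_{k,t}$.
- **for** epochs $j=0,\dots,K$, stopping after $T$ rounds in total:
  - Start a fresh $\mathrm{GD}(V_j)$, with iterates $h_t$.
  - Call $(k,i)$ *open* if $j<k\le K$, $i\ge0$ and $2^i\le\min(\lambda_{k-j},\sqrt T)$.
  - Set $W_{k,i}\leftarrow W_{k,i}/5+2^{-(k-j)-i-2}\sigma_j$ if $(k,i)$ is open, and $W_{k,i}\leftarrow0$ otherwise.
  - **while** $\sum_{k,i}W_{k,i}<4\sigma_j$, play the next round $t$:
    - For $k>j$, set $a_{k,t}=h_t+(b_{k,t}-h_t)/(1+\lambda_{k-j})$.
    - Choose $w_t=h_t+\sum_{(k,i)\text{ open}}\beta_{k,i}W_{k,i}\,(b_{k,t}-a_{k,t})$ and receive $\ell_t$.
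    - Set $f_{k,t}=\lambda_{k-j}\big(\ell_t(h_t)-\ell_t(a_{k,t})\big)$ and $W_{k,i}\leftarrow(1+\beta_{k,i}f_{k,t})W_{k,i}$.
    - Pass $\ell_t$ to all the copies of GD.

The following bound is proved in Section 4.

**Theorem 1.** *For any class $\mathcal F$ of convex 1-Lipschitz losses and any sequence from $\mathcal F$, Algorithm 1 satisfies*
$$R_T(u)\le\epsilon+C\big(\|u\|\sqrt T+\Pi(2\|u\|)\big)\qquad\text{for all }\|u\|\le2^{K-1}\epsilon/\sqrt T.$$

The class does not appear in the algorithm, so the theorem applies with $\mathcal F=\{\ell_1,\dots,\ell_T\}$. The integer $K$ affects only the range of competitors and the running time. For constant $\epsilon$, taking $K=\mathcal O(\log T)$ covers all polynomially bounded competitors. A round uses $\mathcal O(K)$ loss values, subgradients and vector operations, and $\mathcal O(K^2)$ scalar operations. For the losses (1) the algorithm can be used with kernels.

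The term $\|u\|\sqrt T$ is necessary in infinite dimension even when the norm is known. Suppose that a closed class contains $\ell$ with $\ell(0)-\ell(p)=c>0$ for some $\|p\|\le1$; otherwise the origin minimizes every loss. Present $\ell_t(w)=\ell(\langle w,e_t\rangle p)$, with orthonormal $e_t\perp w_t$. For $U\le\sqrt T$, the regret against $u=UT^{-1/2}\sum_te_t$ is at least $cU\sqrt T$.

The next theorem shows that the ladder is necessary too. Its proof is in the supplementary material.

**Theorem 2.** *Let $\mathcal F$ be closed, $0<\gamma\le1$ and $B\ge0$. Let $U>0$ satisfy $J(U)\le3\sqrt T$ and $J(U)<\dim\mathbb X$. Suppose that some algorithm guarantees, on every sequence from $\mathcal F$,*
$$R_T(v)\le\epsilon+B\Big(\frac{\|v\|}{4U}\Big)^{\gamma}\qquad\text{for all }\|v\|\le4U.$$
*Then $\Pi(U)\le\frac C\gamma\,(B+U\sqrt T)$.*

Combining the two theorems at $U=2\|u\|$ gives a statement that does not mention the ladder.

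**Corollary 1.** *Let $\mathcal F$ be closed and $\mathbb X$ infinite dimensional. Suppose that some algorithm guarantees $R_T(v)\le\epsilon+B(\|v\|)$ on $\mathcal F$, where $B(0)=0$ and $B(U)/U^\gamma$ is nonnegative and nondecreasing for some $0<\gamma\le 1$. Then, in the range of Theorem 1, Algorithm 1 guarantees*
$$R_T(u)\le\epsilon+\frac C\gamma\big(B(8\|u\|)+\|u\|\sqrt T\big).$$

For the losses (1), there is a second natural protocol, in which the learner knows $\Phi$ and sees $x_t$ before choosing $w_t$. Define $\Pi^{\Phi}$ like $\Pi$, using scalar segments $(\phi,a,b,g)$ with $\phi\in\Phi$, and requiring all the segments of a design to have the same endpoints $a,b\in\mathbb R$.

**Theorem 3.** *When $x_t$ is shown first, Theorems 1 and 2 hold with $\Pi^\Phi$ in place of $\Pi$. The upper bound is attained by a variant of Algorithm 1 that uses $\Phi$.*

This proof is also in the supplementary material.

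## 4 Analysis

I first reduce the regret to the advantage of one challenger over the incumbents. I then show that this advantage can be large only if the observed losses form valuable fair designs.

### 4.1 Epochs and accounts

Let $W=\sum_{k,i}W_{k,i}$, and consider a round of epoch $j$. The definition of $a_{k,t}$ gives
$$b_{k,t}-a_{k,t}=\lambda_{k-j}(a_{k,t}-h_t). \tag{3}$$
Hence $|f_{k,t}|\le\|b_{k,t}-a_{k,t}\|\le2V_k$, and $|\beta_{k,i}f_{k,t}|\le1/8$ for open accounts. So open accounts stay positive, and $W\le5\sigma_j$ throughout the epoch. The deposits at the start of the epoch total at most $\sigma_j/2$. Therefore the epoch starts with $W\le\sigma_j$.

By (3), $w_t=h_t+\sum_k\pi_k(a_{k,t}-h_t)$ with $\pi_k=\lambda_{k-j}\sum_i\beta_{k,i}W_{k,i}$. Since $\lambda_{k-j}\beta_{k,i}\le1/(16\sigma_j)$, we have $\sum_k\pi_k\le1/4$. Convexity now gives
$$\ell_t(w_t)\le\ell_t(h_t)-\sum_{k,i}\beta_{k,i}W_{k,i}f_{k,t}. \tag{4}$$
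The last sum is the change of $W$ in round $t$.

**Lemma 1.** *If $\|u\|\le V_0$, then $R_T(u)\le\epsilon$. If $\|u\|\le V_k$ with $1\le k\le K$, then*
$$R_T(u)\le4\sigma_k+\sum_{t\text{ in epochs }j<k}\big(\ell_t(h_t)-\ell_t(b_{k,t})\big).$$

*Proof.* In an epoch $j\ge k$ the incumbent has regret at most $\sigma_j$ against $u$. By (4), the learner's regret in that epoch is at most $2\sigma_j$ minus the final value of $W$. This is at most $-2\sigma_j$ if the epoch is completed. If the last epoch is $n\ge k$, these epochs contribute at most
$$2\sigma_n-2\sum_{j=k}^{n-1}\sigma_j=2\sigma_k.$$
For $k=0$ this proves the first claim.

In the epochs $j<k$, by (4), the learner loses at most $\sum_{j<k}\sigma_j\le\sigma_k$ more than the incumbents. These rounds form a prefix of the sequence, on which challenger $k$ has regret at most $\sigma_k$. $\square$

The accounts are carried from one epoch to the next. As a result, the following bound is linear in the number of epochs it spans, although the deposits are exponentially small.

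**Lemma 2.** *If $(k,i)$ is open in the epochs $j_0,\dots,j_1$, then the sum of $\ln(1+\beta_{k,i}f_{k,t})$ over the rounds of these epochs is at most $5(k-j_0)$.*

*Proof.* Let $m=k-j_0$, so that $i\le m/2$ and $j_1-j_0\le m-1$. The account starts with at least $2^{-m-i-2}\sigma_{j_0}$, is divided by 5 at most $m-1$ times, and ends with at most $5\sigma_{j_1}$. The product of its factors is therefore at most $20\cdot10^{m-1}2^{3m/2}\le e^{5m}$. $\square$

### 4.2 Proof of the main result

Fix $k\ge1$. For a round $t$ of an epoch $j<k$, choose $g_t\in\partial\ell_t(a_{k,t})$. Let $r_t,\delta_t$ be the linear gain and curvature of the segment $s_t=(\ell_t,a_{k,t},b_{k,t},g_t)$. The subgradient inequality and (3) give
$$f_{k,t}\ge r_t,\qquad \ell_t(h_t)-\ell_t(b_{k,t})=\frac{f_{k,t}}{\lambda_{k-j}}+r_t-\delta_t. \tag{5}$$

For $M\in\{1,2,4,\dots\}$ with $M\le k$, let $I_M$ be the set of rounds in the epochs with $M\le k-j<2M$. Call a rate $\beta_{k,i}$ *available* if $2^i\le\min(2^{M/2},\sqrt T)$. Its account is then open throughout $I_M$. The largest available rate, $\bar\beta_M$, satisfies
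$$1/\bar\beta_M\le32\sigma_k\big(2^{-M/2}+T^{-1/2}\big). \tag{6}$$

**Lemma 3.** *There is a fair design $\nu$ on $\{s_t:t\in I_M\}$, with $|\nu|\le|I_M|$, such that*
$$\sum_{t\in I_M}(r_t-\delta_t)\le64\sqrt{M\nu(r^2)}-\nu(\delta)+21M/\bar\beta_M .$$

*Proof.* All sums are over $I_M$. Let $Q=\sum r_t^2\le4\sigma_k^2$. Lemma 2, (5) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ give, for every available $\beta$,
$$\sum r_t\le10M/\beta+\beta Q. \tag{7}$$
Let $P$ and $N$ be the sums of the positive and negative parts of the $r_t$, so that $\sum r_t=P-N$.

**Case 1:** $P\le N$. The left-hand side of the claim is nonpositive. Take $\nu=0$.

**Case 2:** $P\ge2N$. Then $\bar\beta_MQ\le(P+N)/8\le\frac38(P-N)$. So (7) gives $P-N\le16M/\bar\beta_M$. Take $\nu=0$ again.

**Case 3:** $N<P<2N$. The smallest rate, $1/(16\sigma_k)$, is below $\sqrt{M/Q}$. Let $\beta$ be the largest available rate not exceeding $\sqrt{M/Q}$. Then $1/\beta\le\max(2\sqrt{Q/M},1/\bar\beta_M)$, and (7) gives
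$$\sum r_t\le21\sqrt{MQ}+10M/\bar\beta_M.$$
Give $s_t$ weight $N/P$ if $r_t>0$, and weight 1 otherwise. This design is fair and its weights lie in $[1/2,1]$. Hence $Q\le2\nu(r^2)$ and $\sum\delta_t\ge\nu(\delta)$, and the claim follows. $\square$

*Proof of Theorem 1.* By Lemma 1, we may assume $\|u\|>V_0$. Let $k$ be the least index with $\|u\|\le V_k$, so that $V_k<2\|u\|$. By Lemma 1 and (5), it is enough to bound the sum of $f_{k,t}/\lambda_{k-j}+r_t-\delta_t$ by $C(\sigma_k+\Pi(V_k))$.

Apply Lemma 2 to the account $(k,0)$ in the single epoch $j=k-m$. The sum of $f_{k,t}$ over this epoch is at most $5m/\beta_{k,0}+4\beta_{k,0}\sigma_k^2\le81m\sigma_k$. So the terms $f_{k,t}/\lambda_{k-j}$ total at most $81\sigma_k\sum_m m2^{-m/2}\le C\sigma_k$.

Next apply Lemma 3 to each $I_M$. By (6) and $k\le2\sqrt T$, we have $\sum_MM/\bar\beta_M\le C\sigma_k$. For $M<8$, we also have $64\sqrt{M\nu(r^2)}\le256\sigma_k$.

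Now let $M\ge8$. For $t\in I_M$,
$$\|a_{k,t}\|\le V_j+V_k/\lambda_{k-j}\le2^{1-M/2}V_k\le2^{-M/4}V_k.$$
So, for $U=V_k$, the design $\nu$ lies on every rung $m\le M/4$. Put $\nu_m=2^{-12}\nu/M$ for each $m$ with $M/8<m\le M/4$. Then
$$\sum_{M/8<m\le M/4}\operatorname{val}(\nu_m)=2^{-15}\Big(64\sqrt{M\nu(r^2)}-\nu(\delta)\Big).$$
Different values of $M$ use disjoint rungs, all at most $k=J(V_k)$. The total mass is at most $T$. These terms therefore total at most $2^{15}\Pi(V_k)$. $\square$

## 5 Examples

I now evaluate the ladder in three cases. Here $\mathbb X$ is infinite dimensional and $e$ is a unit vector.

**When Vovk's bound is possible.** The next result explains the contrast observed in [11].

**Corollary 2.** *Consider the losses (1).*

1. *Suppose that every $\phi\in\Phi$ satisfies $\phi\ge\phi(0)-F$ and is $c$-strongly convex on $[-s,s]$, for fixed $F,c,s>0$. Then Algorithm 1, with $\epsilon=1$ and $K=1+\lceil\log_2T\rceil$, has $R_T(u)\le C'(1+\|u\|\sqrt T)$ for all $T$ and $u$. The constant $C'$ depends only on $F,c,s$.*
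2. *Suppose that some $\phi\in\Phi$ is twice differentiable at $0$, with $\phi'(0)\ne0$ and $\phi''(0)=0$. Then no algorithm has such a bound, for any $C'$.*

*Proof.* For the first claim, constants may depend on $F,c,s$. Take a segment on rung $m$, and let $D=|\langle b-a,x\rangle|\le2U$.

If $2^{-m}U\le s/2$, then $\delta\ge\frac c2D\min(D,s/2)$. Hence $r^2\le D^2\le\mathcal O(1+U)\,\delta$, and every design on this rung has value $\mathcal O(1+U)$. On the other rungs, $r-\delta\le F+2^{-m}U=\mathcal O(2^{-m}U)$, so (2) applies. Summing over rungs,
$$\Pi(U)=\mathcal O\big((1+U)J(U)+U\sqrt T\big).$$
This is $\mathcal O(1+U\sqrt T)$ for $U\le2\sqrt T$, so Theorem 1 covers $\|u\|\le\sqrt T$. For larger $u$, we have $R_T(u)\le R_T(0)+FT\le1+F\|u\|\sqrt T$.

For the second claim, fix $z>0$ and set $U=z/\sqrt T$ and $\epsilon=C'$. Then $J=J(U)$ does not depend on $T$. The segments with $a=0$, $b=Ue$ and $x=\pm e$ have $r=\mp\phi'(0)U$ and $\delta=o(U^2)$. Give each of them mass $T/(2J)$ on every rung. This yields $\liminf_{T\to\infty}\Pi(U)\ge|\phi'(0)|z\sqrt J$. But Theorem 2 gives $\Pi(U)\le C(4C'+1)z$, a contradiction for large $z$. $\square$

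Thus, for a twice continuously differentiable Lipschitz loss that is bounded below and has $\phi'(0)\ne0$, regret $\mathcal O(1+\|u\|\sqrt T)$ is achievable if and only if $\phi''(0)>0$. The logistic loss passes this test. The hinge loss falls under the second claim. The square loss with labels in $[-1,1]$ falls under the first, after dividing it by 4, extending it affinely outside $[-1,1]$, and clipping the predictions.

**Intermediate rates.** Let $\psi$ be concave and nondecreasing, with $0\le\psi(U)\le U$. Consider all convex 1-Lipschitz losses with $\ell(w)\ge\ell(0)-\psi(\|w\|)$. Writing $J=J(U)$,
$$\sqrt{U\psi(U)TJ}\le\Pi(U)\le2\sqrt{U\psi(U)TJ}+5U\sqrt T+UJ.$$
The upper bound follows from (2) with $\rho=\psi(U)+2^{-m}U$ and the Cauchy–Schwarz inequality.

For the lower bound take $a=0$ and $b=Ue$. Use the losses $-\frac{\psi(U)}U\min(\langle w,e\rangle,U)$ and $\max(\langle w,e\rangle,0)$, the latter with $g=e$. Their linear gains are $\psi(U)$ and $-U$, and their curvatures are zero. Their fair mixture has second moment $U\psi(U)$. Give it mass $T/J$ on each rung.

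The choice $\psi(U)=U$ recovers the known worst-case rate. With $\epsilon=\sqrt T$ and $\psi(U)$ of order $U(\log U)^{2p-1}$, the rate for large $U$ is $U\sqrt T(\log U)^p$, for any $p\in[0,1/2]$.

**A vanishing amount of curvature.** Consider (1) with the single, nearly linear loss
$$\phi(y)=-\frac y2+\frac1{\sqrt T}\int_0^{|y|}\ln(1+z)\,dz\qquad\text{for }|y|\le Y=e^{\sqrt T/4}-1,$$
extended affinely. For $\epsilon=\sqrt T$ and $4\le U\le Y$, the ladder is of order $U\sqrt T\log\log U$.

For the lower bound, use $a=2^{-m}Ue$, $b=Ue$ and $x=\pm e$. The two linear gains have opposite signs and size at least $U/8$, while $\delta\le mU/\sqrt T$. Their fair design of mass $T/(16m)^2$ has value at least $U\sqrt T/(256m)$.

For the upper bound, let $V=2^{-m}U\ge2/5$ and $D=|\langle b-a,x\rangle|$. Integrating $\phi''$ gives
$$\delta\ge\frac D{2\sqrt T}\ln\Big(1+\frac D{8V}\Big).$$
Separating the case $D\le2^{-m/2}U$, we get $r^2\le2^{-m}U^2+CU\sqrt T\,\delta/m$. So every design on rung $m$ has value at most $CU\sqrt T/m$. Both bounds now follow by summing over $m\le J(U)$.

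## 6 Discussion

I have characterized the price of not knowing the competitor's norm for all closed classes of Lipschitz losses, and shown that one algorithm pays it without knowing the class. The logarithm of [14, 11] is the extreme case, in which the losses are linear on every rung.

The constants are large, and I have not optimized them. The lower bound needs a closed class and a guarantee that grows like a power of the norm. It does not determine regrets below $U\sqrt T$. Finally, Algorithm 1 knows the horizon and uses several subgradients per round. It remains open whether the ladder can be attained with a single subgradient per round, as in [11], and what replaces it when $T$ is unknown.

## 7 Supplementary material

### 7.1 Proof of Theorem 2

The first step turns a valuable design into a game in which the learner cannot profit on average, while a competitor profits with constant probability. Fairness only prevents a profit in the direction $b-a$. Extra rounds are needed to prevent a profit from rescaling $a$.

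**Lemma 4.** *Let $\nu$ be a fair design on rung $m\ge1$, with $|\nu|\le T$ and*
$$\operatorname{val}(\nu)>2^{13}U+4\cdot2^{-m/4}U\sqrt T. \tag{8}$$
*There are an integer $n\le|\nu|$ and a finitely supported distribution on triples $(\ell,a,z)$, with $\ell\in\mathcal F$, $\|a\|\le2^{-m/2}U$ and $\|z\|\le2U$, such that:*

1. *$\mathbb E\,\ell(\xi a+\zeta z)\ge\mathbb E\,\ell(a)$ for all $\xi,\zeta\in\mathbb R$;*
2. *with probability at least $1/128$, the sum of $\ell(a)-\ell(a+z)$ over $n$ independent draws is at least $2^{-16}\operatorname{val}(\nu)$.*

*Proof.* Let $\theta=2^{-m/2}$. By (2) and (8), some segment in the support has $\ell^*(a^*)-\ell^*(b^*)>4\theta U$. Set $p=\theta b^*$. Since $\|p-a^*\|\le2\theta U$, we have $\ell^*(p)-\ell^*(b^*)\ge2\theta U$.

Choose $g^\pm\in\partial\ell^*(\pm p)$. The subgradient inequality gives $(1-\theta)\langle g^+,b^*\rangle\le-2\theta U$. Together with the monotonicity of subgradients, this implies
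$$\langle g^+,p\rangle\le-\theta^2U,\qquad\langle g^-,-p\rangle\ge\theta^2U. \tag{9}$$

With probability $1/2$, draw a segment from $\nu/|\nu|$ and set $z=b-a$. Otherwise use $(\ell^*,\pm p,0)$, with $g=g^\pm$ and $r=\delta=0$. On the support of $\nu$ we have $|\langle g,a\rangle|\le\theta^2U$. By (9), the probability of the sign can therefore be chosen so that $\mathbb E\langle g,a\rangle=0$. Fairness gives $\mathbb E\langle g,z\rangle=0$. The first claim now follows from the subgradient inequality.

By (8), $\nu(r^2)>2^{26}U^2$, and so $|\nu|>2^{24}$. Let $n=\lfloor2^{-21}|\nu|\rfloor$ and $\kappa=n/(2|\nu|)\in[2^{-23},2^{-22}]$. The sum $S$ of the linear gains of $n$ draws has mean zero and variance $s^2=\kappa\nu(r^2)\ge4U^2$. Hence
$$\mathbb ES^4\le3s^4+4U^2s^2\le4s^4.$$
Hölder's inequality gives $\mathbb E|S|\ge s/2$, so $\mathbb ES^+\ge s/4$. Since $\mathbb ES^+\le s/8+s\sqrt{\mathbb P(S>s/8)}$, we get $\mathbb P(S>s/8)\ge1/64$.

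The sum of the curvatures has mean $\kappa\nu(\delta)\le\kappa\sqrt{\nu(r^2)}\le2^{-11}s$. It therefore exceeds $s/16$ with probability at most $1/128$. So with probability at least $1/128$, the total gain is at least $s/16\ge2^{-16}\operatorname{val}(\nu)$. $\square$

*Proof of Theorem 2.* Write $\sigma=U\sqrt T$, $J=J(U)$ and $q=\lceil32/\gamma\rceil$. Fix designs $\nu_1,\dots,\nu_J$ as in the definition of $\Pi(U)$. Call a rung $m$ *good* if $m\ge q$ and (8) holds. The other rungs have total value at most $2q\sigma+2^{13}UJ+22\sigma\le Cq\sigma$. We may thus assume that a good rung exists. Then $J\ge32$, and $2^{J-2}\epsilon\le\sigma$.

Among the good rungs, keep the residue class modulo $q$ with the largest total value. List it as $m_1>\dots>m_N$, and note that $m_i\ge q(N-i+1)$. It is enough to prove
$$\sum_i\operatorname{val}(\nu_{m_i})\le2^{17}(B+\sigma). \tag{10}$$

Take orthonormal vectors $e_0,\dots,e_N$, and set
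$$\alpha_i=2^{1-m_i/2}U,\qquad v_i=\sum_{l=1}^i\alpha_le_l,\qquad u=v_N+3Ue_0.$$
Then $\|v_i\|\le3\cdot2^{-m_i/2}U$ and $\|u\|\le4U$.

The adversary plays $N$ stages. Stage $i$ uses the draws of Lemma 4 for $\nu_{m_i}$. A draw $(\ell,a,z)$ is presented as the loss $\ell\circ A$, where
$$Aw=\frac{\langle w,e_i\rangle}{\alpha_i}\,a+\frac{\langle w,e_0\rangle}{3U}\,z.$$
Since $\|A\|^2\le1/4+4/9<1$, this loss is in $\mathcal F$. Moreover $Au=a+z$, and $Av_l=a$ for all $l\ge i$. The stages take at most $T$ rounds. Any prefix can be completed to length $T$ with constant losses $\ell\circ0$, so the algorithm's guarantee holds after every stage.

Let $Z_i$ be the sum of $\ell(a)-\ell(Aw_t)$ over the first $i$ stages, with $Z_0=0$. Then $-Z_i$ is the regret against $v_i$. So, for every outcome,
$$Z_i+\epsilon_i\ge0,\qquad\text{where }\epsilon_i=\epsilon+2^{-\gamma m_i/2}B.$$

Suppose that the first $i-1$ stages have been fixed. The first claim of Lemma 4 gives $\mathbb EZ_i\le Z_{i-1}$. By Markov's inequality, $Z_i+\epsilon_i>256(Z_{i-1}+\epsilon_i)$ has probability at most $1/256$. Hence some outcome of stage $i$ achieves the gain in the second claim of Lemma 4 and also has $Z_i\le256(Z_{i-1}+\epsilon_i)$. Fix this outcome and continue.

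Since $256^{N-i+1}\le2^{\gamma m_i/4}$, we obtain
$$Z_N\le\sum_i2^{\gamma m_i/4}\epsilon_i\le\epsilon\sum_{m=1}^J2^{m/4}+B\sum_i2^{-\gamma m_i/4}\le\sigma+B.$$
On the resulting sequence,
$$\sigma+B\ \ge\ \epsilon+B\ \ge\ R_T(u)\ \ge\ 2^{-16}\sum_i\operatorname{val}(\nu_{m_i})-Z_N.$$
This proves (10). $\square$

### 7.2 Proof of Theorem 3

**Lower bound.** The design now has common scalar endpoints $a,b$. Its value is positive, so $a\ne b$, and fairness means $\nu(g)=0$. Thus $a$ minimizes the expected loss under $\nu/|\nu|$.

In Lemma 4, replace the triples $(\ell^*,\pm p,0)$ by $(\phi,0,0)$ for any fixed $\phi\in\Phi$. The second claim is unchanged. In stage $i$, present the instance $x=ae_i/\alpha_i+ze_0/(3U)$ and then the loss $\phi$. Conditionally on $x$, no choice of $w_t$ has smaller expected loss than the prediction $a$. So $\mathbb EZ_i\le Z_{i-1}$ still holds, and the rest of Section 7.1 applies.

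**Upper bound.** In each round, identify $a_{k,t}$ and $b_{k,t}$ with their inner products with $x_t$ when forming segments. For an open account with rate $\beta$, define
$$\Delta_t(\beta)=\sup_\nu\,\nu(2\beta r^2-\delta)\ge0,$$
where $\nu$ ranges over the fair designs with these endpoints and mass at most 1.

For a segment with these endpoints, put $y=2\beta r^2-\delta-\Delta_t(\beta)$. If two such segments have $r>0>r'$, their fair mixture gives $y/r\le y'/r'$. Since $|\beta r|\le1/8$ for all of them, we also have $y/r\le1$ and $y'/r'\ge-1$. When $r=0$, we have $y\le0$. Hence there is $\mu\in[0,1]$ such that $y\le(2\mu-1)r$ for all these segments. It can be chosen before the loss is revealed.

Modify Algorithm 1 by multiplying the rate of each account with $i\ge1$ by its $\mu$, both in $w_t$ and in the update. The accounts with $i=0$ are unchanged. Rates only decrease, so (4) and Lemmas 1 and 2 hold with the modified rates. For $i\ge1$,
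$$r_t-\delta_t\le2(\mu r_t-\beta r_t^2)+\Delta_t(\beta)\le\frac2\beta\ln(1+\mu\beta f_{k,t})+\Delta_t(\beta).$$
For nonempty $I_M$, write $\Delta(\beta)=|I_M|\max_{t\in I_M}\Delta_t(\beta)$. Lemma 2 gives
$$\sum_{t\in I_M}(r_t-\delta_t)\le20M/\beta+\Delta(\beta).$$

It remains to prove Lemma 3 with a design whose segments all have the endpoints of one round in $I_M$. If only $i=0$ is available, (7) gives the claim with $\nu=0$.

Otherwise, let $\beta$ be the largest available rate with $i\ge1$ and $\Delta(\beta)\le M/\beta$. The rate with $i=1$ qualifies, because for it $\Delta(\beta)\le8\beta\sigma_k^2=\sigma_k$. The sum above is then at most $21M/\beta$. If $\beta=\bar\beta_M$, take $\nu=0$.

If $\beta<\bar\beta_M$, the rate $2\beta$ does not qualify. So some fair design with common endpoints and mass at most $|I_M|$ satisfies
$$4\beta\nu(r^2)-\nu(\delta)>M/(2\beta).$$
Scale it down until $\nu(r^2)=M/(8\beta^2)$. Then $\nu(\delta)\le M/(2\beta)$, and
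$$64\sqrt{M\nu(r^2)}-\nu(\delta)\ge21M/\beta.$$
This proves the required form of Lemma 3. The proof of Theorem 1 now gives the bound with $\Pi^\Phi$. $\square$
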